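\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\R}{\mathbb R}
\newcommand{\Normal}{\mathcal N}
\newcommand{\op}{o_{\mathsf P}}
\newcommand{\dto}{\xrightarrow{\;\;d\;\;}}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the boundary limit for the Makeham test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The likelihood-ratio statistic for a Makeham term converges, when the term is absent, to an equal mixture of a point mass at zero and a chi-squared distribution with one degree of freedom. The setting is that of independent Poisson death counts at a fixed set of ages, proportionally growing exposures, and a smooth, identified model on a compact parameter set, with nonsingular information and interior nuisance parameters. The usual proofs first locate the maximum likelihood estimators and then expand the likelihood around the true parameter. We give a proof, under the same conditions, in which no estimator appears. One inequality, valid on the whole parameter set, reduces the problem to a quadratic in a single real variable. It shows that, for every table of death counts, the statistic equals the squared positive part of a linear combination of Pearson residuals, up to a cubic remainder. The limit then follows from the normal approximation to the Poisson distribution. Under corresponding conditions the argument also gives the local power, and a closed-form limit for gamma-Gompertz--Makeham when the frailty variance is estimated at a true value of zero.
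\end{abstract}

\section{Introduction}

A Makeham model adds a non-negative constant $\kappa$ to an age-dependent force of mortality \citep{makeham1860}. To ask whether the data need that constant is to test
\begin{equation*}
 H_0:\kappa=0,\qquad H_1:\kappa>0,
\end{equation*}
and the null value lies at the edge of the admissible range. \citet[Theorem~2.1]{patricio2026} shows that, for Poisson death counts and under the regularity conditions restated in Appendix~\ref{app:regularity}, the likelihood-ratio statistic then converges to $\tfrac12\delta_0+\tfrac12\chi_1^2$, where $\delta_0$ is a point mass at zero. The $5\%$ critical value is therefore $2.71$. This note gives a simpler proof of that theorem.

The limit goes back to \citet{chernoff1954} and \citet{self1987}, and its standard proof has several stages. One shows, or assumes, that the estimators are consistent, and improves this to a rate of $n^{-1/2}$. One then expands the log-likelihood uniformly on neighborhoods of that size, and transfers the maxima to a quadratic on a cone. \citet{patricio2026} follows this route, as do \citet[Chapter~16]{vandervaart1998} and, in much greater generality, \citet{ekvall2026}. \citet{lee2026} simplify the analysis of the limiting quadratic, but take the rate and the expansion as their starting point. \citet{spokoiny2012} replaces the expansion by an upper and a lower quadratic on a local set, and uses a separate deviation bound to place the estimator in that set.

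Our proof has no such localization stage. We write the Poisson log-likelihood exactly as a term linear in the residuals minus a divergence $d^2$ from the true schedule. We then observe that, over the entire parameter set, the model departs from its tangent cone by at most a constant times $d^2$. That departure can be absorbed into the divergence term, which leaves a quadratic in the single number $d$. Maximizing it bounds the likelihood from above, and evaluating the likelihood at one point bounds it from below. Consistency, the rate of the estimators, convergence of the Hessian and the stochastic expansion are all dispensed with. The complete proof is Appendix~\ref{app:proof}.

Several ingredients are borrowed. The cones are those of \citet{chernoff1954}. Viewing a fit as a deterministic function of a finite vector of summaries is the approach of \citet{birch1964} and \citet{shapiro1985}. Measuring a parameter by its divergence from the truth, and maximizing over that scalar, is familiar from work on non-identifiable models \citep{gassiat2002,liu2003,watanabe2009}. Perturbing the coefficient of a quadratic to absorb a remainder is the bracketing device of \citet{spokoiny2012}. What we add is the global bound in Eq.~\eqref{eq:key}, which lets these ideas be applied to the whole parameter set in one step. It relies on the fixed number of ages and on compactness, both of which the theorem assumes.

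The argument also gives more than the limit. First, it bounds the error of approximation for every data set, so the local power follows without contiguity. Second, it applies unchanged to a second boundary constraint, which yields the limit for a frailty variance estimated at a true value of zero.

\section{Testing for a Makeham term}
\label{sec:test}

At ages $x_1<\dots<x_m$ we have death counts $D_i$ and exposures $n\bar e_i$. The ages and the numbers $\bar e_i>0$ stay fixed while $n\to\infty$, which is called \emph{proportional exposure growth}. The counts are modeled as independent Poisson variables with means $n\bar e_i\bar\mu_i(\vzeta)$, where
\begin{equation*}
 \bar\mu_i(\vzeta)=\kappa+h_i(\vtheta),\qquad \vzeta=(\kappa,\vtheta^\top)^\top,\quad \vtheta\in\R^p,
\end{equation*}
and $h_i(\vtheta)$ is the age-dependent component at $x_i$. Up to a constant, the log-likelihood is
\begin{equation}
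 \ell(\vzeta)=\sum_{i=1}^m\left\{D_i\log\bar\mu_i(\vzeta)-n\bar e_i\bar\mu_i(\vzeta)\right\}.
 \label{eq:ll}
\end{equation}
The null and full models are fitted over $\mathcal S_0=\{0\}\times\mathcal T$ and $\mathcal S_1=[0,\bar\kappa]\times\mathcal T$, and the statistic is
\begin{equation*}
 T=2\Bigl\{\max_{\mathcal S_1}\ell-\max_{\mathcal S_0}\ell\Bigr\}.
\end{equation*}

\subsection{The statistic and its distribution under the null hypothesis}
\label{sec:null}

Let $\vzeta_0=(0,\vtheta_0^\top)^\top$ be the true parameter under $H_0$. Write $h_i=h_i(\vtheta_0)$, let $\vct r_i$ be the gradient of $h_i(\vtheta)$ at $\vtheta_0$, and put $a_i=\bar e_ih_i$. The Pearson residuals at $\vzeta_0$ form the vector $\vct R$ with entries
\begin{equation*}
 R_i=\frac{D_i-na_i}{\sqrt{na_i}}.
\end{equation*}

Let $\mat A$ be the $m\times(p+1)$ matrix with rows $\sqrt{\bar e_i/h_i}\,(1,\vct r_i^\top)$, so that $\mat A^\top\mat A$ is the Fisher information divided by $n$. Its first column describes a constant addition to mortality. Its other columns span a subspace $V_0$, which holds the changes that the age-dependent component can produce. We write the part of the first column orthogonal to $V_0$ as $\sqrt{j_{\mathrm{eff}}}\,\vct w$, with $\vct w$ a unit vector. The number $j_{\mathrm{eff}}$ is the efficient information for $\kappa$, and it is positive when $\mat A$ has full column rank. Throughout, $\norm{\cdot}$ is the Euclidean norm and $[z]_+=\max(z,0)$.

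\begin{theorem}[Makeham-term test]
\label{thm:general}
Assume conditions (\ref{ass:space})--(\ref{ass:smooth}) in Appendix~\ref{app:regularity}: the model is smooth and identified on a compact set, $\vtheta_0$ is interior, and the information is positive definite. There is a constant $C$ such that, for every $n$ and all death counts,
\begin{equation}
 \Bigl|\,T-\pos{\vct w^\top\vct R}^{2}\Bigr|\leq C\,\frac{\norm{\vct R}^3}{\sqrt n}.
 \label{eq:bound}
\end{equation}
Under $H_0$ and proportional exposure growth,
\begin{equation}
 T\dto\tfrac12\delta_0+\tfrac12\chi_1^2,
 \label{eq:limit}
\end{equation}
and the same limit holds when the maxima are computed approximately, as in (\ref{ass:max}).
\end{theorem}

Eq.~\eqref{eq:limit} is the theorem of \citet{patricio2026}, with the same hypotheses. The constant in Eq.~\eqref{eq:bound} depends on the model, the fitted set, $\vtheta_0$ and the $\bar e_i$. The proof is in Appendix~\ref{app:proof}.

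\subsection{The hypothesis-testing rule and its local power}
\label{sec:power}

Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}$ its $1-\alpha$ quantile. For $\alpha\in(0,\tfrac12)$, the rule that rejects when $T>z_{1-\alpha}^2$ has asymptotic level $\alpha$. Because Eq.~\eqref{eq:bound} holds however the counts were generated, the behavior of the rule under an alternative can be read from the residuals.

\begin{proposition}[Local power]
\label{prop:power}
Assume (\ref{ass:space})--(\ref{ass:smooth}), and let the Poisson counts be generated with $\vtheta=\vtheta_0$ and $\kappa=u/\sqrt n$, for a fixed $u>0$. For $\alpha\in(0,\tfrac12)$,
\begin{equation*}
 \mathbb P(T>z_{1-\alpha}^2)\longrightarrow\Phi\bigl(u\sqrt{j_{\mathrm{eff}}}-z_{1-\alpha}\bigr).
\end{equation*}
\end{proposition}

\citet{patricio2026} derives this formula from Le Cam's third lemma, following the treatment of the frailty variance by \citet{bohnstedt2019}. We obtain it in Appendix~\ref{app:power} by computing a mean.

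\subsection{When the frailty variance is also on the boundary}
\label{sec:frailty}

In the gamma-Gompertz--Makeham model the age-dependent component is
\begin{equation}
 \frac{\lambda e^{\beta x}}{1+\gamma q(x)},\qquad q(x)=\frac\lambda\beta\left(e^{\beta x}-1\right),
 \label{eq:gg}
\end{equation}
with $\lambda,\beta>0$ and frailty variance $\gamma\geq0$. Suppose that $\gamma$ is estimated under both hypotheses and that its true value is zero. Let $\vct b_\kappa$ and $\vct b_\gamma$ be the parts of the $\kappa$ and $\gamma$ columns of $\mat A$ orthogonal to the columns for $(\log\lambda,\beta)$. The cosine $\rho$ of the angle between them is the correlation of the two adjusted scores.

\begin{proposition}[Zero frailty variance]
\label{prop:frailty}
Let the true parameter have $\kappa=\gamma=0$. Fit $(\kappa,\gamma,\log\lambda,\beta)$ over $[0,\bar\kappa]\times[0,\bar\gamma]\times\mathcal E$, where $\bar\kappa,\bar\gamma>0$ and $\mathcal E$ is compact and contains a ball around the true $(\log\lambda,\beta)$. Assume (\ref{ass:ident}) and (\ref{ass:smooth}). Then $\rho<0$ and, under proportional exposure growth,
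\begin{equation}
 T\dto\left(\tfrac12-\omega\right)\delta_0+\tfrac12\chi_1^2+\omega\chi_2^2,
 \qquad \omega=\frac{\arcsin(-\rho)}{2\pi}>0.
 \label{eq:frailty}
\end{equation}
\end{proposition}

For this sign of the correlation the weights are due to \citet[Theorem~2.1]{kopylev2011}, and \citet{salucci2025} explain their geometry; both work with the correlation of the unconstrained estimators, which is $-\rho$. \citet{patricio2026} finds $\rho<0$ numerically for one design and describes the limit as not being a chi-squared mixture. Proposition~\ref{prop:frailty} shows that the sign is the same for every design satisfying its conditions, so that in this model the limit is such a mixture. It agrees with his conclusion that the usual rule rejects too often, since the limiting rejection probability is $\alpha+\omega\exp(-z_{1-\alpha}^2/2)$. The proof is in Appendix~\ref{app:frailty}.

\section{Numerical illustration}

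The simulation design of \citet[Section~3.3]{patricio2026} has $\rho\approx-0.630$, and hence $\omega\approx0.108$. Eq.~\eqref{eq:frailty} gives a rejection probability of $0.078$ at the cutoff $2.7055$ and a $5\%$ critical value of $3.48$. The values he reports from simulating the limiting statistic are $0.079$ and $3.489$.

\section{Conclusion}

For Poisson death counts at fixed ages, and under the conditions of Appendix~\ref{app:regularity}, the half-and-half limit follows from a deterministic inequality and the asymptotic normality of the counts. The proof uses only two derivatives of the hazard, and it needs identification only of the true parameter.

The argument has limits. We do not evaluate the constant in Eq.~\eqref{eq:bound}, so the bound gives the order of the error and is not a finite-sample calibration. It also does not cover a growing number of ages or a non-compact parameter set.

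\numberwithin{equation}{section}
\appendix

\section*{\Large Proofs and technical results}

Appendix~\ref{app:regularity} lists the conditions and Appendix~\ref{app:proof} proves Theorem~\ref{thm:general}. The last two appendices prove the propositions and are not needed for the theorem.

\section{Assumptions and Fisher information}
\label{app:regularity}

The conditions are those of \citet[Appendix~A]{patricio2026}.
\begin{enumerate}
\renewcommand{\theenumi}{A\arabic{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\item\label{ass:space} The bound $\bar\kappa$ is positive, and $\mathcal T\subset\R^p$ is a compact set with $\vtheta_0$ in its interior.
\item\label{ass:ident} On the fitted set $\mathcal S_1$, the map $\vzeta\mapsto(\bar\mu_1(\vzeta),\dots,\bar\mu_m(\vzeta))$ is continuous and one-to-one, and its coordinates are bounded below by a positive constant.
\item\label{ass:smooth} Each $h_i(\vtheta)$ is three times continuously differentiable near $\vtheta_0$, and the normalized information
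\begin{equation*}
 \mat A^\top\mat A=\sum_i\frac{\bar e_i}{h_i}
 \begin{pmatrix}1\\ \vct r_i\end{pmatrix}
 \begin{pmatrix}1\\ \vct r_i\end{pmatrix}^{\!\top}
\end{equation*}
is positive definite.
\item\label{ass:max} Each fitted log-likelihood is within $\op(1)$ of its global maximum over the corresponding fitted set.
\end{enumerate}

\section{\texorpdfstring{Proof of Theorem~\ref{thm:general}}{Proof of the main theorem}}
\label{app:proof}

We rewrite the log-likelihood, bound its two maxima, and pass to the limit. Only the last step involves probability.

\subsection{An exact form of the log-likelihood}
\label{app:exact}

For $\vzeta\in\mathcal S_1$ put $s_i=\log\{\bar\mu_i(\vzeta)/h_i\}$, and define
\begin{equation*}
 \vct f=\bigl(\sqrt{a_i}\,s_i\bigr)_{i=1}^m,\qquad
 d=\Bigl\{2\sum_ia_i\left(e^{s_i}-1-s_i\right)\Bigr\}^{1/2},\qquad
 \vct v=\mat A(\vzeta-\vzeta_0).
\end{equation*}
These are continuous functions of $\vzeta$, free of $n$ and of the data. By (\ref{ass:ident}), $d$ vanishes only at $\vzeta_0$. With $\vct y=\vct R/\sqrt n$ we have $D_i=na_i+n\sqrt{a_i}\,y_i$, and substitution in Eq.~\eqref{eq:ll} gives
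\begin{equation*}
 2\{\ell(\vzeta)-\ell(\vzeta_0)\}=n\left(2\vct y^\top\vct f-d^2\right).
\end{equation*}
Hence
\begin{equation}
 T=n\{M_1(\vct y)-M_0(\vct y)\},\qquad
 M_j(\vct y)=\max_{\vzeta\in\mathcal S_j}\left(2\vct y^\top\vct f-d^2\right).
 \label{eq:exact}
\end{equation}

The Jacobian of $\vct f$ at $\vzeta_0$ is $\mat A$, which has full column rank by (\ref{ass:smooth}), so $\norm{\vzeta-\vzeta_0}=O(\norm{\vct v})$. Also $d^2=\norm{\vct f}^2+O(\norm{\vct f}^3)$, because $2(e^s-1-s)=s^2+O(|s|^3)$. Therefore, as $\vzeta\to\vzeta_0$,
\begin{equation}
 \vct f=\vct v+O(\norm{\vct v}^2),\qquad d=\norm{\vct v}+O(\norm{\vct v}^2).
 \label{eq:taylor}
\end{equation}
It follows that, for some constant $c$,
\begin{equation}
 \norm{\vct f-\vct v}+\bigl|\norm{\vct v}-d\bigr|\leq c\,d^2
 \qquad\text{on all of }\mathcal S_1.
 \label{eq:key}
\end{equation}
Indeed, the ratio of the left-hand side to $d^2$ is bounded near $\vzeta_0$ by Eq.~\eqref{eq:taylor}, and it is continuous on the compact set that remains when an open ball around $\vzeta_0$ is removed.

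\subsection{Maximization under the boundary constraint}
\label{app:max}

The matrix $\mat A$ maps $\{0\}\times\R^p$ onto $V_0$, and it maps $[0,\infty)\times\R^p$ onto the half-space $V_1=V_0+[0,\infty)\vct w$. Thus $\vct v\in V_j$ whenever $\vzeta\in\mathcal S_j$. Let $P_0$ be the orthogonal projection on $V_0$, and let $P_1\vct y=P_0\vct y+\pos{\vct w^\top\vct y}\vct w$. Since $\vct w$ is orthogonal to $V_0$, the point $P_j\vct y\in V_j$ satisfies
\begin{equation}
 \vct y^\top P_j\vct y=\norm{P_j\vct y}^2\leq\norm{\vct y}^2,\qquad
 \vct y^\top\vct z\leq(P_j\vct y)^\top\vct z\quad\text{for all }\vct z\in V_j.
 \label{eq:proj}
\end{equation}

\paragraph*{Upper bound.}
For every $\vzeta\in\mathcal S_j$, Eqs.~\eqref{eq:proj} and~\eqref{eq:key} and the Cauchy--Schwarz inequality give
\begin{equation*}
 \vct y^\top\vct f
 \leq\norm{P_j\vct y}\,\norm{\vct v}+\norm{\vct y}\,\norm{\vct f-\vct v}
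 \leq\norm{P_j\vct y}\,d+c\norm{\vct y}\,d^2.
\end{equation*}
So, when $2c\norm{\vct y}<1$,
\begin{equation*}
 M_j(\vct y)\leq\max_{d\in\R}\left\{2\norm{P_j\vct y}\,d-(1-2c\norm{\vct y})\,d^2\right\}
 =\frac{\norm{P_j\vct y}^2}{1-2c\norm{\vct y}}.
\end{equation*}

\paragraph*{Lower bound.}
Take the $\vzeta$ for which $\vct v=P_j\vct y$. It is within $O(\norm{\vct y})$ of $\vzeta_0$, so by (\ref{ass:space}) it lies in $\mathcal S_j$ when $\norm{\vct y}$ is small. Eqs.~\eqref{eq:taylor} and~\eqref{eq:proj} then give
\begin{equation*}
 M_j(\vct y)\geq2\vct y^\top\vct f-d^2=\norm{P_j\vct y}^2+O(\norm{\vct y}^3).
\end{equation*}

Together, the two bounds show that
\begin{equation}
 \bigl|M_j(\vct y)-\norm{P_j\vct y}^2\bigr|\leq C_0\norm{\vct y}^3,\qquad j=0,1,
 \label{eq:value}
\end{equation}
for some $C_0$ and all $\vct y$ in a ball around the origin. After enlarging $C_0$ the same holds outside that ball, because $0\leq M_j(\vct y)\leq2\norm{\vct y}\max_{\mathcal S_1}\norm{\vct f}$. Since $\norm{P_1\vct y}^2-\norm{P_0\vct y}^2=\pos{\vct w^\top\vct y}^2$, Eqs.~\eqref{eq:exact} and~\eqref{eq:value} give Eq.~\eqref{eq:bound} with $C=2C_0$.

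\subsection{The limit}
\label{app:limit}

Under $H_0$ the $R_i$ are independent standardized Poisson variables, and the means $na_i$ tend to infinity, so $\vct R$ converges in distribution to a standard normal vector. The right-hand side of Eq.~\eqref{eq:bound} is then $\op(1)$, and $T\dto\pos{Z}^2$ with $Z\sim\Normal(0,1)$. By the symmetry of $Z$, this is the law in Eq.~\eqref{eq:limit}. Approximate maximization as in (\ref{ass:max}) changes $T$ by $\op(1)$ and leaves the limit unchanged. \qed

\section{Local power}
\label{app:power}

When $\kappa=u/\sqrt n$, the count $D_i$ is Poisson with mean $na_i+\sqrt n\,u\bar e_i$. The residual $R_i$ therefore has mean $u\sqrt{\bar e_i/h_i}$ and variance tending to one. Hence $\vct R$ converges to a standard normal vector shifted by $u$ times the first column of $\mat A$. The inner product of that column with $\vct w$ is $\sqrt{j_{\mathrm{eff}}}$, so Eq.~\eqref{eq:bound} gives $T\dto[Z+u\sqrt{j_{\mathrm{eff}}}]_+^2$. This proves Proposition~\ref{prop:power}. \qed

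\section{\texorpdfstring{Distribution under $H_0$}{Distribution under H0} when the true frailty variance is zero}
\label{app:frailty}

\subsection{The sign of the correlation}

At $\kappa=\gamma=0$, differentiating the logarithm of the hazard shows that the row of $\mat A$ for age $x_i$, in the order $(\log\lambda,\beta,\kappa,\gamma)$, is
\begin{equation*}
 \sqrt{a_i}\,\bigl(1,\;x_i,\;e^{-\beta x_i}/\lambda,\;-q(x_i)\bigr).
\end{equation*}
Let $\mat N$ hold the first two columns, and let $\mat B_\kappa$ and $\mat B_\gamma$ be $\mat N$ with the third and the fourth column appended, respectively. Replacing the appended columns by $\vct b_\kappa$ and $\vct b_\gamma$ is a column operation, so
\begin{equation*}
 \det\bigl(\mat B_\kappa^\top\mat B_\gamma\bigr)=\det\bigl(\mat N^\top\mat N\bigr)\,\vct b_\kappa^\top\vct b_\gamma.
\end{equation*}
By the Cauchy--Binet formula, the left-hand side is the sum of the products of corresponding $3\times3$ minors of $\mat B_\kappa$ and $\mat B_\gamma$. A determinant with rows $(1,x,\phi(x))$ at three increasing ages is positive if $\phi$ is strictly convex and negative if $\phi$ is strictly concave. The function $e^{-\beta x}/\lambda$ is strictly convex and $-q(x)$ is strictly concave, so every product is negative. Thus $\rho<0$, and $\rho>-1$ because $\mat A$ has full column rank.

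\subsection{Limiting statistic}

Let $L$ be the column space of $\mat N$. The cones of Appendix~\ref{app:max} are now $V_0=L+[0,\infty)\vct b_\gamma$ and $V_1=V_0+[0,\infty)\vct b_\kappa$. The nearest-point projection on any closed convex cone satisfies Eq.~\eqref{eq:proj}, so the proof of Eq.~\eqref{eq:value} applies as written. Hence $T\dto\norm{P_1\vct Z}^2-\norm{P_0\vct Z}^2$ for a standard normal vector $\vct Z$.

The contribution of $L$ cancels, which leaves the plane spanned by $\vct b_\gamma$ and $\vct b_\kappa$. Let $(r,t)$ be the polar coordinates of the component of $\vct Z$ in that plane, with $t$ measured from $\vct b_\gamma$ toward $\vct b_\kappa$. The null cone is the ray $t=0$, and the full cone is the sector $0\leq t\leq\varphi$, where $\varphi=\arccos\rho\in(\pi/2,\pi)$. Projecting on each gives
\begin{equation*}
 \norm{P_1\vct Z}^2-\norm{P_0\vct Z}^2=
 \begin{cases}
  r^2\sin^2t, & 0\leq t\leq\pi/2,\\
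  r^2, & \pi/2\leq t\leq\varphi,\\
  r^2\cos^2(t-\varphi), & \varphi\leq t\leq\varphi+\pi/2,\\
  0, & \text{otherwise}.
 \end{cases}
\end{equation*}
The first and third regions are quadrants, each of probability $\tfrac14$, and on each the value is the square of one orthonormal coordinate along its edges, which is conditionally $\chi_1^2$. The second has probability $(\varphi-\pi/2)/(2\pi)=\omega$, and there $r^2$ is $\chi_2^2$ because $r$ and $t$ are independent. This proves Proposition~\ref{prop:frailty}. \qed

\end{document}
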